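# How Much Can A Filter Bank Gain over A Single Filter in Node Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Graph Neural Networks (GNNs) often replace one graph filter by a bank of filters followed by an MLP. Chen, Ma and Wang (2022) argued that a filter fails when its response efficiency on the labels is low, and recommended filter banks as a remedy. In this paper, we determine how much a bank can repair. We consider Gaussian features with signal-to-noise ratio $\beta^2$, and banks that treat noise alike at all nodes, which includes every bank on a walk-regular graph. If the response efficiency is at most $\rho$ times that of the all-pass filter, then $N$ filters with an arbitrary readout exceed the accuracy of the best single filter in their span by at most $(1+o(1))N\beta^2\rho/(2\ln N)$. We construct connected vertex-transitive graphs that attain this bound, including its second-order term. For small $\varepsilon=\beta^2\rho$, vanishing error therefore requires $(1-o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ filters, and the constant is optimal. We also show that no such failure criterion extends to two-layer networks.

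## 1 Introduction

Many GNNs for node classification apply several graph filters to the features and pass the outputs at each node to an MLP. Examples are SIGN (Frasca et al., 2020) and the DEMUF framework of Chen, Ma and Wang (2022), hereafter CMW. CMW explain the failure of a filter through two indicators: the homophily degree after filtering, and the response efficiency on the label difference. They go on to advocate filter banks and to hypothesize that high-order filters are usually better.

Their filter bank theorem, however, concerns a convex combination of two first-order filters, which is again a single first-order filter. This leaves two questions: *how much better than the best single filter can a bank be*, and *how many filters does it take to overcome low response efficiency?*

In this paper, we answer both questions for Gaussian features and for banks whose noise covariance is the same at all nodes. The readout is unrestricted, and both the bank and the readout may be tailored to the true labels. Our analysis gives three conclusions:

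1. For weak features, **homophily determines the accuracy of the best single filter**.
2. **Response efficiency determines the most that a bank can add**, namely about $N\beta^2\rho/(2\ln N)$. Explicit graphs attain this amount.
3. **Neither indicator can certify the failure of a two-layer network.**

We review earlier work in Sect. 2, set up the problem in Sect. 3, and extend the indicators to banks in Sect. 4. Sect. 5 states the bounds and the matching constructions. The Appendix contains the proofs.

## 2 Related Work

Our subject is the value of a nonlinear readout after spectral filtering. Wang and Zhang (2022) gave conditions under which linear spectral GNNs are universal, and Chen, Chen and Bruna (2021) separated graph-augmented MLPs from GNNs. Both results concern expressive power. With noisy features on contextual stochastic block models, Wei et al. (2022) compared linear and nonlinear one-hop propagation, and Vinas and Amini (2024) bounded the signal-to-noise ratio of multi-hop features. Jahn et al. (2026) observed that no spectral aggregator improves the ratio of label energy to noise when the labels have a noise-like spectrum.

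Closest to our question, Najafgholizadeh and Afsharchi (2026) showed that, for a lattice regression task with jointly Gaussian signals, an arbitrary readout of a bank does no better than a readout of the best filter in its span. They note that this can fail for binary signals. We find the largest possible gain for binary labels, with no model for how the labels are arranged.

Another related topic is signal detection in Gaussian noise. The threshold $2\ln N$ for $N$ orthogonal signals and the truncated second moment method are classical (Ingster and Suslina, 2003). Niles-Weed and Zadik (2020) prove such thresholds for uniform priors on finite subsets of a sphere, under a condition on the tails of overlaps. Here only a second moment bound is available. We combine truncation with a Hermite correlation estimate of the kind used by Diakonikolas, Kane and Stewart (2017). Our extremal example realizes on a graph the rare, strong signaling that is efficient in wideband communication (Verdú, 2002). Our two-layer example uses the known fact that nonlinearities move energy between frequencies (Gama, Bruna and Ribeiro, 2020).

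## 3 Theoretical Setting

### 3.1 Problem Formulation

**Notations.** Let $\mathcal G_n$ be an undirected graph on $n$ nodes with self-loops, adjacency matrix $A$ and degree matrix $D$. Put $\tilde A=D^{-1/2}AD^{-1/2}$ and $\tilde L=I-\tilde A$. A filter is a real polynomial $g$, identified with the matrix $g(\tilde L)$. We use the norm $\|g\|^2=\operatorname{tr}(g^2)/n$. The standard normal distribution function is $\Phi$, and $G$ denotes a standard normal variable.

Two classes with indicator vectors $\mathbf y_0,\mathbf y_1$ have label difference $\mathbf y=\mathbf y_0-\mathbf y_1\in\{\pm1\}^n$. Its mean is $\bar y$, and the labels are *balanced* if $\bar y=0$. The features are
$$\mathbf x=\beta\mathbf y+\xi,\qquad \xi\sim\mathcal N(0,I_n),\quad \beta\ge0 .$$

**Definition 3.1 (Homogeneous bank).** A bank of size $N$ is the span $\mathcal F\neq\{0\}$ of filters $g_1,\dots,g_N$. It is *homogeneous* if $(g^2)_{vv}=\|g\|^2$ for every $g\in\mathcal F$ and every node $v$.

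Homogeneity says that filtered noise has the same law at every node. It holds for:

- all banks on walk-regular graphs (Godsil and McKay, 1980), in particular on vertex-transitive graphs;
- first-order filters on any regular graph;
- filters of order at most $d$ on regular graphs of girth greater than $2d$, ignoring loops.

### 3.2 Prediction Error

**Definition 3.2 (Prediction error and accuracy).** Let $z_v=((g_1\mathbf x)_v,\dots,(g_N\mathbf x)_v)$. For a measurable readout $f:\mathbb R^N\to[0,1]$, put
$$Er(f)=\sum_v\mathbb E\big(f(z_v)-\mathbf y_{0v}\big)^2,\qquad 
\mathrm{Acc}(f)=\frac12+\frac1{2n}\sum_v\mathbf y_v\,\mathbb E\big[2f(z_v)-1\big].$$
Let $Er(\mathcal F)=\inf_fEr(f)$ and $\mathrm{Acc}(\mathcal F)=\sup_f\mathrm{Acc}(f)$. Let $\mathrm{Acc}_1(\mathcal F)$ be the supremum of the accuracy over single-filter rules $\mathbb 1\{(g\mathbf x)_v\ge\tau\}$, with $g\in\mathcal F$ and $\tau\in\mathbb R$.

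Here $Er$ is the prediction error of CMW, averaged over the noise. The bank and the readout may depend on the graph, the labels and $\beta$, but not on $\xi$.

**Remark 3.3.** Some restriction on the input is necessary, because Corollary 5.3 of CMW, stated for arbitrary inputs, does not hold. Take the cycle with $4\mid n$, its real Fourier basis, labels repeating $+,+,-,-$, and $g(\lambda)=1-\lambda/2$. In their notation, $\mathbf I(\delta)=2\ln2$, $m_g=2/3$ and $(1+c)\mu_g(\delta)=1/2$. The corollary then reads $Er>167n/800-3$, which is positive for $n\ge16$. But $g\mathbf y=\frac23\mathbf y$, so the input difference $t\mathbf y$ has softmax error tending to $0$ as $t\to\infty$. The invalid step moves a coordinatewise clamp from the node basis to the Fourier basis. We use only the definitions of CMW.

## 4 Graph Indicators of a Filter Bank

In this section, we maximize each indicator of CMW over the bank.

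### 4.1 Spectral Indicator

If $\mathbf y$ has spectrum $\delta$, the response efficiency of $g$ is $\mu_g(\mathbf y)=\sum_ig(\lambda_i)\delta_i^2\big/\big(n\sum_ig(\lambda_i)\big)$. Filters in a span can change sign, so we apply it to the power response $g^2$.

**Definition 4.1 (Bank efficiency).**
$$\rho(\mathcal F)=\max_{0\ne g\in\mathcal F}n\,\mu_{g^2}(\mathbf y)=\max_{0\ne g\in\mathcal F}\frac{|g\mathbf y|^2}{\operatorname{tr}g^2},\qquad \varepsilon=\beta^2\rho(\mathcal F).$$

The all-pass filter has value $1$. If $P_\lambda$ are the eigenprojections of $\tilde L$, every bank satisfies
$$\rho(\mathcal F)\le\rho^*:=\max_\lambda\frac{|P_\lambda\mathbf y|^2}{\operatorname{rank}P_\lambda}.$$
When $\rho^*$ is close to $1$, no filter is appreciably more efficient than the all-pass filter, and we call the labels *flat*.

### 4.2 Spatial Indicator

The homophily degree after filtering, written $\mathcal H_1(\tilde g(I-\tilde\Pi)|\mathcal G_n)$ by CMW, equals $\mathbf y^\top g\mathbf y/n$.

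**Definition 4.2 (Bank homophily).** $h(\mathcal F)=\max\{\mathbf y^\top g\mathbf y/n:\ g\in\mathcal F,\ \|g\|=1\}$.

By Cauchy–Schwarz, $h^2\le\rho$.

**Proposition 4.3 (Single filter).** *For every homogeneous bank,*
$$\Big|\,2\,\mathrm{Acc}_1(\mathcal F)-1-\mathbb E|\bar y+\beta hG|\,\Big|\le\varepsilon .$$

The proof is in Appendix A.1. For balanced labels it gives $\mathrm{Acc}_1=\frac12+\beta h/\sqrt{2\pi}+O(\varepsilon)$. Hence **every single filter in the bank fails when $\varepsilon$ is small**, as CMW anticipated.

## 5 Analysis of Filter Banks

In this section, we first bound what a bank can achieve and then show that the bound is attained. Throughout, $N\ge3$, $C$ is an absolute constant, and
$$\Lambda_N=\big(\sqrt{2\ln N}+\sqrt{\ln\ln N}\big)^2,\qquad q=\frac{N\varepsilon}{\Lambda_N},\qquad \Psi(q,s)=\frac{q+\mathbb E|q+sG|}2 .$$
For $q,s\ge0$ we have $q\le\Psi(q,s)\le q+s/\sqrt{2\pi}$.

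### 5.1 Analysis of Prediction Error

**Theorem 5.1 (Filter bank bound).** *Let $\mathcal F$ be a homogeneous bank of size $N$.*

*(a) For arbitrary labels,*
$$\mathrm{Acc}(\mathcal F)\le\mathrm{Acc}_1(\mathcal F)+\Big(1+\frac C{\sqrt{\ln N}}\Big)\frac{N\beta^2\rho(\mathcal F)}{\Lambda_N}.$$

*(b) For balanced labels,*
$$\mathrm{Acc}(\mathcal F)\le\frac12+\Big(1+\frac C{\sqrt{\ln N}}\Big)\Psi(q,\beta h).$$

*(c) For balanced labels and $q\le\frac12$,*
$$\frac{Er(\mathcal F)}n\ge\frac{1-2q}{4(1-q)}-\frac C{\sqrt{\ln N}}.$$

The proof is in Appendix A.2. The bounds do not depend on the size of the graph, the order of the filters, or the complexity of the readout. Informally, **a nonlinear readout helps only at nodes that receive signal energy about $\Lambda_N$ or more, and these form at most a fraction $q$ of the graph.** For comparison, the usual mutual information argument gives only $\mathrm{Acc}\le\frac12+O(\sqrt{N\varepsilon})$ in case (b).

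Part (a) extends to several classes and vector features. The extension includes linear feature maps and fixed masks placed before the filters, since these can be absorbed into the readout.

**Theorem 5.2 (Multi-class).** *Suppose there are $K$ classes and the feature matrix is $\bar X+\Xi$, where each row of $\bar X$ depends only on the node's class and $\Xi$ has independent standard normal entries. Apply a homogeneous bank of size $N$ to every column, and put $\varepsilon=\max_{0\ne g\in\mathcal F}\|g\bar X\|_F^2/\operatorname{tr}g^2$. Then no readout exceeds the accuracy of the best argmax of affine scores by more than $(1+C_K/\sqrt{\ln N})\,N\varepsilon/\Lambda_N$, where $C_K$ depends only on $K$.*

### 5.2 Applied to Specific Graphs

**Theorem 5.3 (Sharpness).** *Fix $N\ge3$, a prime $p>4N$, a real $\rho_0\ge1$ and $\iota\in\{0,1\}$. Put $\beta^2=2\Lambda_N/(p\rho_0)$ and $q_0=2N/p$. There is a sequence of connected vertex-transitive graphs, with balanced labels and banks $\mathcal F$ of size $N$, along which*
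$$\rho(\mathcal F)\to\rho_0,\qquad\rho^*\to\rho_0,\qquad h(\mathcal F)\to\iota,\qquad q\to q_0,$$
*and*
$$\liminf\mathrm{Acc}(\mathcal F)\ge\frac12+\Big(1-\frac C{\sqrt{\ln N}}\Big)\Psi(q_0,\iota\beta),\qquad
\limsup\frac{Er(\mathcal F)}n\le\frac{1-2q_0}{4(1-q_0)}+\frac C{\sqrt{\ln N}}.$$
*If $\iota=0$, then also $\liminf\big(\mathrm{Acc}(\mathcal F)-\mathrm{Acc}_1(\mathcal F)\big)\ge(1-C/\sqrt{\ln N})\,q_0$.*

The proof is in Appendix A.3. The limit of $h^2/\rho$ can be any number in $[0,1]$. By the prime number theorem, $q_0$ approximates any number in $(0,\frac12]$ within a factor $1+o(1)$ as $N\to\infty$. Thus **all three parts of Theorem 5.1 are optimal up to the constant $C$**. The second-order term is also determined, since replacing $\Lambda_N$ by $2\ln N$ changes $q$ by a relative amount of order $\sqrt{\ln\ln N/\ln N}$.

**Corollary 5.4 (Number of filters).** *Fix $\kappa\in(0,1]$, let $\varepsilon_0\to0$, and let $N\sim\kappa\,\varepsilon_0^{-1}\ln(1/\varepsilon_0)$. Over all balanced problems and homogeneous banks of size $N$ with $\varepsilon\le\varepsilon_0$,*
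$$\sup\mathrm{Acc}(\mathcal F)\to\frac{1+\kappa}2,\qquad \inf\frac{Er(\mathcal F)}n\to\frac{1-\kappa}{4-2\kappa}.$$
*Both limits are approached by problems with $\rho^*\to1$.*

At $\kappa=1$, a bank can classify almost perfectly although every single filter is at chance. Low response efficiency guarantees failure at chance level precisely for banks of size $o(\varepsilon^{-1}\ln(1/\varepsilon))$.

The graphs of Theorem 5.3 have large degree. The next example loses only a factor of two in bank size, and it is a cycle.

**Theorem 5.5 (Low/high-order).** *Let $n\to\infty$ through primes $n\equiv3\pmod4$. Label the cycle $\mathbb Z_n$ by the Legendre symbol, giving node $0$ the label $+1$, and put $\beta^2=2\Lambda_n/n$. Then $\rho^*=1+1/n$, and:*

1. *every single-filter rule, of any order, has accuracy at most $\frac12+o(1)$;*
2. *for fixed $\kappa>0$, every bank of filters of order at most $\kappa n$ has accuracy at most $\frac12+2\kappa+o(1)$;*
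3. *a bank of $(n-1)/2$ filters of order at most $(n-1)/2$ has accuracy $1-o(1)$.*

The proof is in Appendix A.4. It shows that **the advantage of high order can be total**: here every sublinear order fails.

### 5.3 Limits of the Indicators

Theorem 5.1 concerns one layer of homogeneous filtering. Neither restriction can be dropped.

**Proposition 5.6 (Two layers).** *For $16\mid n$, there is a connected vertex-transitive graph with balanced labelings $\mathbf y,\mathbf y'$ that have the same $k$-step interaction probabilities for all $k$ and the same response efficiency for every filter. Both have $\rho^*=n/(n-5)$, and for $\beta\le1$:*

1. *on both labelings, every bank has accuracy at most $\frac12+O(\beta)$;*
2. *on $\mathbf y$, a network with two filtering layers, two filters per layer and nodewise products has accuracy $\Phi(\beta\sqrt{n/3})$;*
3. *on $\mathbf y'$, every permutation-equivariant classifier has accuracy at most $\Phi(\sqrt2\beta)$.*

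The proof is in Appendix A.4. For $n^{-1/2}\ll\beta\ll1$, the same indicator values describe a problem that two layers solve and a problem that no equivariant GNN solves.

**Remark 5.7.** Without homogeneity, the noise level can reveal the label. Label $n/2$ isolated nodes $+1$ and a clique on $n/2$ nodes $-1$. Then $\rho^*\le2$. Take $\mathcal F=\operatorname{span}(\tilde A)$ and $\beta=0$, so that $q=0$. The outputs are centered, with variances $1$ and $2/n$ on the two classes. The readout $\mathbb 1\{|z|>n^{-1/4}\}$ has accuracy $1-o(1)$, whereas $\mathrm{Acc}_1\le\frac34$.

## 6 Conclusion

For Gaussian features and homogeneous banks, we determined the largest gain that $N$ filters can have over one, and the number of filters needed to overcome low response efficiency. These are the strongest failure guarantees that bank size, bank homophily and bank efficiency can give. The sharpness is asymptotic in $N$, and we have not optimized $C$. Nonlinear feature maps applied before filtering are outside our analysis.

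## A Proof of Theorems

We write $\ell=\ln N$, and $\gamma$ for the standard Gaussian measure. Implied constants are absolute. We often use $\varepsilon=q\Lambda_N/N=O(q/\ell)$.

### A.1 Proof of Proposition 4.3

Two lemmas come first.

**Lemma A.1.** *Let $(g_j)$ be an orthonormal basis of a homogeneous bank of size $N$, and let $V$ be a uniformly random node, independent of $\xi$. Put $Y=\mathbf y_V$, $S=\beta((g_j\mathbf y)_V)_j$ and $m=\mathbb E[YS]$. Then the bank output at $V$ is $Z=S+W$, where $W\sim\gamma$ is independent of $(Y,S)$. Moreover,*
$$\mathbb E SS^\top\preceq\varepsilon I,\qquad \mathbb E|S|^2\le N\varepsilon,\qquad |m|=\beta h .$$

*Proof.* Polarizing Definition 3.1 gives $(g_ig_j)_{vv}=\mathbb 1\{i=j\}$, and this is the noise covariance at $v$. For a unit vector $w$, the filter $g=\sum_jw_jg_j$ has $\operatorname{tr}g^2=n$. Hence $\mathbb E\langle w,S\rangle^2=\beta^2|g\mathbf y|^2/n\le\varepsilon$ and $\langle w,m\rangle=\beta\,\mathbf y^\top g\mathbf y/n$. Taking the trace in the first relation and maximizing over $w$ in the second completes the proof. ∎

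The outputs of two spanning sets of $\mathcal F$ are linear functions of each other, so we may always work in such a basis.

**Lemma A.2.** *For measurable $\sigma$ with $|\sigma|\le1$ and $W\sim\gamma$,*
$$\big|\mathbb E\sigma(s+W)-\mathbb E[\sigma(W)(1+\langle s,W\rangle)]\big|\le|s|^2 .$$

*Proof.* The function $F(s)=\mathbb E\sigma(s+W)$ has $\nabla F(0)=\mathbb E[\sigma(W)W]$. Its second derivative in a unit direction $w$ is $\mathbb E[\sigma(s+W)(\langle w,W\rangle^2-1)]$, which has modulus at most $2$. Apply Taylor's theorem. ∎

**Proof of Proposition 4.3.** A single-filter rule predicts $\sigma(\langle w,Z\rangle)$, where $|w|=1$ and $\sigma$ is a constant or a threshold function with values $\pm1$. By Lemmas A.1 and A.2,
$$\big|\mathbb E[Y\sigma(\langle w,Z\rangle)]-\mathbb E[\sigma(G)(\bar y+\langle w,m\rangle G)]\big|\le\varepsilon .$$
The function $s\mapsto\mathbb E|\bar y+sG|$ is even and convex. So the second expectation is at most $\mathbb E|\bar y+|m|G|$, with equality when $m=|m|w$ and $\sigma(u)=\operatorname{sign}(\bar y+|m|u)$. The first expectation is $2\,\mathrm{Acc}-1$. ∎

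### A.2 Proof of Theorems 5.1 and 5.2

**Lemma A.3.** *For all large $N$ and all $r\ge1$,*
$$\Phi\big(r-\sqrt{2\ell}+1\big)\le\big(1+O(\ell^{-1/2})\big)\,r^2/\Lambda_N .$$

*Proof.* Put $b=\sqrt{2\ell}$, $w=\sqrt{\ln\ell}$ and $d=r-b$. We bound the product of $\Phi(d+1)$ and $(b+w)^2/r^2$ in four ranges.

- If $d\ge w-2$, the second factor is at most $1+O(1/b)$.
- If $-w-1\le d<w-2$, the second factor is $1+O(w/b)$. Integrating the normal density over $[w-1,w-\frac12]$ shows that the first is at most $1-e^{w/2-1/8}/(2\sqrt{2\pi\ell})$. Since $e^{w/2}/w\to\infty$, the product is at most $1$.
- If $-b/2\le d<-w-1$, the factors are at most $e^{-w^2/2}=\ell^{-1/2}$ and $16$.
- If $d<-b/2$, they are at most $e^{-(b/2-1)^2/2}$ and $4b^2$.

In the last two ranges the product tends to $0$. ∎

The next lemma is the main step. It says that the class densities are affine, apart from nonnegative parts of total mass at most about $q$ and a smaller error.

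**Lemma A.4.** *Let $Y$ take finitely many values. Let $S$ be a finitely supported random vector with $\mathbb E|S|^2\le N\varepsilon$ and $\mathbb ESS^\top\preceq K\varepsilon I$, and put $q=N\varepsilon/\Lambda_N$. Define*
$$\mathcal L_s(z)=e^{\langle s,z\rangle-|s|^2/2},\quad \nu_c=\mathbb E[\mathbb 1_{Y=c}\,\mathcal L_S],\quad \pi_c=\Pr(Y=c),\quad m_c=\mathbb E[\mathbb 1_{Y=c}\,S].$$
*Then*
$$\nu_c(z)=\pi_c-a_c+\langle m_c,z\rangle+U_c(z)+e_c(z),$$
*where $U_c\ge0$, $a_c=\int U_c\,d\gamma$, and*
$$\sum_ca_c\le\big(1+O(\ell^{-1/2})\big)q,\qquad \|e_c\|_{L^2(\gamma)}=O\big(\sqrt K\,q/\ell\big).$$

*Proof.* It suffices to treat $N\ge N_0$ for an absolute $N_0$. For smaller $N$, apply the result with $N_0$ and enlarge the implied constants. Put $t=N/\ell^4$, so that $t\ge4$.

*Truncation.* Set $U_s=0$ if $|s|\le1$, and $U_s=\mathcal L_s\mathbb 1\{\mathcal L_s>t\}$ otherwise. Let $a_s=\int U_s\,d\gamma$ and $b_0=\sqrt{2\ln t}$. For large $N$ we have $b_0\ge\sqrt{2\ell}-1$. For $r=|s|>1$, a change of measure gives
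$$a_s=\Pr\big(r^2/2+rG>\ln t\big)=\Phi\Big(r-b_0-\frac{(r-b_0)^2}{2r}\Big)\le\Phi\big(r-\sqrt{2\ell}+1\big).$$
Put $U_c=\mathbb E[\mathbb 1_{Y=c}U_S]$. By Lemma A.3,
$$\sum_ca_c=\mathbb Ea_S\le\big(1+O(\ell^{-1/2})\big)\,\mathbb E|S|^2/\Lambda_N\le\big(1+O(\ell^{-1/2})\big)q .$$

*Hermite expansion.* For $s\ne0$, the function $\mathcal L_s-U_s$ depends only on $\langle s,z\rangle/|s|$. Expand it in the orthonormal Hermite polynomials $H_j$ of this variable:
$$\mathcal L_s-U_s=1-a_s+\theta_s\langle s,z\rangle+R_s,$$
where $R_s$ contains only degrees $j\ge2$. Put $\theta_0=1$ and $R_0=0$.

If $r\le1$, then $\theta_s=1$ and $\|R_s\|_2^2=e^{r^2}-1-r^2\le r^4$. If $r>1$, the same change of measure gives $r|\theta_s-1|\le\mathbb E|r+G|\le2r$. In that case $\mathcal L_s-U_s$ lies in $[0,t]$ and has integral at most $1$, so $\|R_s\|_2^2\le t$. In both cases,
$$|\theta_s-1|\le2|s|,\qquad \|R_s\|_2\le\sqrt t\,|s|^2. \tag{1}$$

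For unit vectors $w,w'$, we have the standard identity
$$\int H_i(\langle w,z\rangle)H_j(\langle w',z\rangle)\,d\gamma=\mathbb 1\{i=j\}\langle w,w'\rangle^j .$$
Only degrees $j\ge2$ occur in $R_s$. Hence Cauchy–Schwarz and (1) give, for nonzero $s,s'$,
$$\Big|\int R_sR_{s'}\,d\gamma\Big|\le\frac{\langle s,s'\rangle^2}{|s|^2|s'|^2}\|R_s\|_2\|R_{s'}\|_2\le t\,\langle s,s'\rangle^2. \tag{2}$$

*Averaging.* The claimed decomposition holds with
$$e_c=\mathbb E[\mathbb 1_{Y=c}R_S]+\big\langle\mathbb E[\mathbb 1_{Y=c}(\theta_S-1)S],z\big\rangle .$$
Let $S'$ be an independent copy of $S$. By (2), the first term has squared norm at most
$$t\,\mathbb E\langle S,S'\rangle^2=t\operatorname{tr}\big[(\mathbb ESS^\top)^2\big]\le tKN\varepsilon^2 .$$
By (1) and Cauchy–Schwarz, the second term has norm at most
$$\sup_{|w|=1}2\,\mathbb E\big[|S|\,|\langle w,S\rangle|\big]\le2\sqrt{KN}\,\varepsilon .$$
Therefore $\|e_c\|_2\le(\sqrt t+2)\sqrt{KN}\,\varepsilon\le2\sqrt K\,N\varepsilon/\ell^2=O(\sqrt K\,q/\ell)$. ∎

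**Proof of Theorem 5.1.** Apply Lemmas A.1 and A.4, the latter with $K=1$, and put $a=a_++a_-$. The function $\nu_c$ is the density of $Z$ on the event $Y=c$, with respect to $\gamma$. Also $m=m_+-m_-$. Hence
$$2\,\mathrm{Acc}(\mathcal F)-1=\int|\nu_+-\nu_-|\,d\gamma\le\mathbb E\big|\bar y-(a_+-a_-)+\beta hG\big|+a+O(q/\ell). \tag{3}$$

(a) The right side of (3) is at most $\mathbb E|\bar y+\beta hG|+2a+O(q/\ell)$. Now use Proposition 4.3, the bound on $a$, and $\varepsilon=O(q/\ell)$.

(b) The map $u\mapsto\mathbb E|u+\beta hG|$ is even, convex and $1$-Lipschitz. When $\bar y=0$, the right side of (3) is therefore at most $2\Psi(q,\beta h)+O(q/\sqrt\ell)$. Finally, $q\le\Psi(q,\beta h)$.

(c) Since $q\le\frac12$, we have $|m_c|\le\sqrt\varepsilon=O(\ell^{-1/2})$. Dropping the nonnegative terms $U_c$ gives
$$\frac{Er(f)}n=\int\big[(1-f)^2\nu_++f^2\nu_-\big]d\gamma\ge\int\big[(\tfrac12-a_+)(1-f)^2+(\tfrac12-a_-)f^2\big]d\gamma-O(\ell^{-1/2}).$$
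If $a>q$, scale both $a_\pm$ by $q/a$, at a further cost of $O(\ell^{-1/2})$. We may thus assume $a\le q\le\frac12$. Minimizing over the value of $f$, the integrand is at least
$$\frac{(\frac12-a_+)(\frac12-a_-)}{1-a}\ge\frac{1-2a}{4(1-a)}\ge\frac{1-2q}{4(1-q)}.\qquad∎$$

**Proof of Theorem 5.2.** Rotate the feature space so that at most $K$ columns of $\bar X$ are nonzero. As in Lemma A.1, the output at a random node is $S+W$ with $\mathbb E|S|^2\le N\varepsilon$. Each nonzero column contributes a block of $S$ whose second moment matrix is at most $\varepsilon I$. Cauchy–Schwarz over the blocks gives $\mathbb ESS^\top\preceq K\varepsilon I$.

Put $\Gamma=\int\max_c(\pi_c+\langle m_c,z\rangle)\,d\gamma$. By Lemma A.4, the best accuracy is
$$\int\max_c\nu_c\,d\gamma\le\Gamma+\sum_ca_c+O(K^{3/2}q/\ell).$$
The rule $\arg\max_c(\pi_c+\langle m_c,z\rangle)$ depends only on the orthogonal projection $Pz$ onto the span of the $m_c$. Apply Lemma A.2 in that subspace to the indicator of each decision region. This shows that the rule has accuracy at least $\Gamma-\mathbb E|PS|^2\ge\Gamma-K^2\varepsilon$. Subtracting the two bounds proves the theorem. ∎

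### A.3 Proof of Theorem 5.3 and Corollary 5.4

The construction hides the labels in a very large eigenspace and adds one faint landmark. The filters detect the landmark from a fraction of about $q_0$ of the nodes, almost all of which have the same label.

Define a graph on $\mathbb Z_p\times\{0,1\}$ as follows. Join $(u,\omega)$ to $(u',\omega)$ if $u-u'\in\{0,\pm1\}$, and to $(u',1-\omega)$ if $u-u'\in\{0,\pm2\}$. Call its adjacency matrix $B$. Replace each vertex by a *cell* of $M$ nodes, so that $A=B\otimes J_M$, where $J_M$ is the all-ones matrix. The resulting graph has $n=2pM$ nodes, has self-loops, and is connected and vertex-transitive.

Let $\zeta=e^{2\pi\mathrm i/p}$. The characters $\chi_{j,\pm}(u,\omega)=\zeta^{ju}(\pm1)^\omega$ are eigenvectors of $B$, with eigenvalues
$$\vartheta_{j,\pm}=(1+\zeta^j+\zeta^{-j})\pm(1+\zeta^{2j}+\zeta^{-2j}).$$

**Lemma A.5.** *For a prime $p\ge11$, the only coincidences among these eigenvalues are $\vartheta_{j,\pm}=\vartheta_{-j,\pm}$. In particular, only $\vartheta_{0,-}$ vanishes.*

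*Proof.* In any rational linear relation among $1,\zeta,\dots,\zeta^{p-1}$, all coefficients are equal. A difference of two eigenvalues involves at most nine powers, so equal eigenvalues agree coefficientwise.

The constant coefficient is $6$ for $(0,+)$, is $2$ for $(j,+)$ with $j\neq0$, and is $0$ for $(j,-)$. All coefficients vanish for $(0,-)$. For $(j,-)$ with $j\ne0$, the positive coefficients identify $\pm j$. Finally, if $\{\pm j,\pm2j\}=\{\pm j',\pm2j'\}$ with $j\ne0$ and $j'\ne\pm j$, then $j=\pm4j$. This forces $p\mid15$. ∎

Thus $\ker A$ is spanned by $\chi_{0,-}$ and the vectors whose cell sums all vanish. It has dimension $n-2p+1$. The other eigenspaces are the constants and the planes spanned by $\chi_{j,\pm},\chi_{-j,\pm}$ for $j\neq0$.

**Proof of Theorem 5.3.** Let $k\to\infty$ with all parameters of the theorem fixed, and put $M=\lceil2pk^2/\rho_0\rceil$.

*Labels.* Start with the label $(-1)^\omega$. Flip $pk$ labels in the cell $(0,0)$, and flip $k$ labels in each cell $(u,1)$. The result is balanced, and its cell sums are
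$$(M-2k)(-1)^\omega-2pk\big(\mathbb 1_{u=0}-\tfrac1p\big)\mathbb 1_{\omega=0}. \tag{4}$$
The squared modulus of the coefficient of $\mathbf y$ on each normalized character with $j\ne0$ is therefore $\rho_k=2pk^2/M\to\rho_0$. The coefficient on the constants is $0$. On $\ker A$, the ratio of label energy to dimension is at most $n/(n-2p+1)\to1$. Hence $\rho^*\to\rho_0$.

*Filters.* Let $\Sigma$ be the matrix of the shift $(u,\omega)\mapsto(u+1,\omega)$. For $1\le i<N$, put
$$T_i=\frac1{2\sqrt M}\big(\Sigma^{i}+\Sigma^{-i}-\Sigma^{N+i}-\Sigma^{-N-i}\big)\otimes J_M .$$
The eigenvalue of $T_i$ on $\chi_{j,\pm}$ is real, even in $j$, and zero at $j=0$. Also, $T_i$ annihilates vectors with zero cell sums. By Lemma A.5, it acts as a scalar on each eigenspace of $A$, so it is a polynomial in $\tilde L$.

Let $P$ be the projection onto $\ker A$, and put $T_0=P/\|P\|$, using the filter norm of Sect. 3.1. Since $p>4N$, the matrices $T_1,\dots,T_{N-1}$ have disjoint supports and rows of unit length. Moreover $T_0T_i=0$ for $i\ge1$. So $T_0,\dots,T_{N-1}$ are orthonormal. Take
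$$\mathcal F=\operatorname{span}(\iota T_0,T_1,\dots,T_{N-1}).$$
The filter $T_1$ has efficiency $\rho_k$, so $\rho(\mathcal F)\to\rho_0$ and $q\to q_0$.

*Signals.* Call a node *marked* if its cell is $(\pm i,0)$ or $(\pm(N+i),0)$ for some $1\le i<N$. Marked nodes form a fraction $q_1=(1-1/N)q_0$ of the graph.

By (4), all $S_i=\beta(T_i\mathbf y)_v$ with $i\ge1$ vanish at an unmarked node. At a marked node exactly one is nonzero, and its modulus is $\beta pk/\sqrt M\to\sqrt{\Lambda_N}$. For each $i$, the two signs occur equally often.

Equation (4) also gives $\|P\mathbf y-\mathbf y\|_\infty\le2pk/M\to0$, and $\|P\|\to1$. The fraction of flipped labels tends to $0$. Hence $S$ stays bounded, and the law of $(Y,S)$ converges to a law with $S_0=\beta Y$ in which a node is

- marked with $Y=+1$, with probability $q_1$;
- unmarked with $Y=+1$, with probability $\frac12-q_1$;
- unmarked with $Y=-1$, with probability $\frac12$.

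Lemma A.1 now gives $h(\mathcal F)\to\iota$. A bounded function convolved with a Gaussian is continuous, so it remains to evaluate fixed readouts under the limit law.

*Readouts.* Raise an *alarm* if $\max_{1\le i<N}|Z_i|>\sqrt{2\ell}$. At an unmarked node, this happens with probability $\alpha\le2N\Phi(-\sqrt{2\ell})\le\ell^{-1/2}$, independently of $(Y,Z_0)$. At a marked node, it fails to happen with probability at most $\Phi(-\sqrt{\ln\ell})\le\ell^{-1/2}$.

For accuracy, predict $+1$ on an alarm and $\sigma(Z_0)$ otherwise, where $\sigma(u)=\operatorname{sign}(\iota\beta u-q_1)$. When $\iota=0$, this rule does not use $Z_0$. With $F(s)=\mathbb E\sigma(s+G)$,
$$2\,\mathrm{Acc}-1\ge q_1(1-2\ell^{-1/2})-\alpha q_1+(1-\alpha)\Theta,\qquad\Theta=(\tfrac12-q_1)F(\beta)-\tfrac12F(-\beta).$$
If $\iota=0$, then $\Theta=q_1$. If $\iota=1$, Lemma A.2 gives $\Theta\ge\mathbb E|\beta G-q_1|-q_1\beta-\beta^2$. Since $\beta^2\le q_0\Lambda_N/N$, the last two terms are $O(q_0/\sqrt\ell)$. In both cases,
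$$2\,\mathrm{Acc}-1\ge\big(1-O(\ell^{-1/2})\big)\,2\Psi(q_0,\iota\beta).$$
For $\iota=0$, Proposition 4.3 gives $\limsup\mathrm{Acc}_1\le\frac12+O(q_0/\ell)$. Since $\Psi(q_0,0)=q_0$, the claim about the gain follows.

For prediction error, output $1$ on an alarm and $(\frac12-q_1)/(1-q_1)$ otherwise. If alarms coincided with marks, the error per node would be $(1-2q_1)/(4(1-q_1))$. They differ with probability at most $\ell^{-1/2}$, and $|q_1-q_0|\le1/N$. This proves the remaining bound. ∎

**Proof of Corollary 5.4.** We have $\Lambda_N\sim2\ln(1/\varepsilon_0)$. So $q\le\kappa/2+o(1)$ and $\beta h\le\sqrt{\varepsilon_0}$. For $\kappa<1$, Theorem 5.1(b) and (c) give the upper bound on accuracy and the lower bound on error. For $\kappa=1$ these bounds are trivial.

Conversely, let $p$ be the least prime exceeding $\max\{4N,2\Lambda_N/\varepsilon_0\}$. Then $2N/p\to\kappa/2$ by the prime number theorem, and $2\Lambda_N/p<\varepsilon_0$. Apply Theorem 5.3 with $\rho_0=1$, taking a sufficiently late member of the sequence. ∎

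### A.4 Proof of Theorem 5.5 and Proposition 5.6

**Proof of Theorem 5.5.** Let $\chi$ be the Legendre symbol, so that $\mathbf y=\chi+\mathbb 1_{\{0\}}$. For a prime $n\equiv3\pmod4$, we use the classical identities
$$\chi(-1)=-1,\qquad\sum_t\chi(t+a)\chi(t+b)=n\mathbb 1_{a=b}-1,\qquad\sum_t\chi(t)e^{2\pi\mathrm ijt/n}=\pm\mathrm i\sqrt n\quad(j\ne0).$$
The normalized Fourier coefficients of $\mathbf y$ thus have squared modulus $1+1/n$ for $j\neq0$, and $1/n$ for $j=0$. So $\rho^*=1+1/n$. Since $\bar y=1/n$, Proposition 4.3 gives part 1.

Filters of order at most $\kappa n$ span a bank of size $N=\lfloor\kappa n\rfloor+1$, for which $q\le2\kappa+o(1)$. Theorem 5.1(a) gives part 2.

For each nonzero square $a$, define
$$w_a(t)=\frac{\chi(t+a)-\chi(t-a)}{\sqrt{2n}},\qquad(g_a\mathbf x)_u=\sum_tw_a(t)\,\mathbf x_{u+t}.$$
The kernel $w_a$ is even, so $g_a$ is a polynomial in $\tilde L$ of order at most $(n-1)/2$. The identities above give $\sum_tw_a(t)^2=1$ and
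$$\beta(g_a\mathbf y)_u=\sqrt{\Lambda_n}\,(\mathbb 1_{u=a}-\mathbb 1_{u=-a})+O(\beta/\sqrt n).$$
For $u\ne0$, exactly one of $\pm u$ is a square. So one output has mean $\mathbf y_u\sqrt{\Lambda_n}+O(\beta/\sqrt n)$, the others have mean $O(\beta/\sqrt n)$, and all have variance $1$.

By the tail bounds used for the alarm in Appendix A.3, with probability $1-o(1)$ the first output has sign $\mathbf y_u$ and is the only one exceeding $\sqrt{2\ln n}$ in modulus. Predicting the sign of the output of largest modulus proves part 3. ∎

**Proof of Proposition 5.6.** Let $B$ be the adjacency matrix of the cube $\{\pm1\}^3$ with self-loops, and put $A=B\otimes J_{n/8}$. For $E\subseteq\{1,2,3\}$, the character $\chi_E$ has $B$-eigenvalue $4-2|E|$. So $A$ has four distinct eigenvalues, and $\dim\ker A=n-5$.

Let $\mathbf y=\chi_{12}$, and let $\mathbf y'$ be balanced within every cell. Both lie in $\ker A$, so $\rho^*=n/(n-5)$ for both. Their class indicators are $(\mathbf 1\pm\mathbf y)/2$ and $(\mathbf 1\pm\mathbf y')/2$. Every form $\mathbf y_c^\top g(\tilde L)\mathbf y_{c'}$ therefore agrees for the two labelings, and so do the interaction probabilities and response efficiencies.

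1. Every bank has dimension at most $4$. Apply Theorem 5.1(b) with $N=4$.

2. Let $P$ and $Q$ project onto $\operatorname{span}(\chi_{123})$ and $\operatorname{span}(\chi_1,\chi_2,\chi_3)$. Both are eigenprojections, hence filters. Writing $\odot$ for the nodewise product, predict the sign of
$$(P\mathbf x)\odot Q\big((P\mathbf x)\odot\mathbf x\big).$$
This uses the filters $I,P$ in the first layer and $I,Q$ in the second. Almost surely $P\mathbf x=\eta\chi_{123}$ with $\eta\ne0$. The output is then $\eta^2Q'\mathbf x$, where $Q'$ projects onto $\operatorname{span}(\chi_{12},\chi_{13},\chi_{23})$. Since $(Q'\mathbf x)_v\sim\mathcal N(\beta\mathbf y_v,3/n)$, the accuracy is $\Phi(\beta\sqrt{n/3})$.

3. Pair nodes of opposite label within each cell. Let $(u,v)$ be such a pair with $\mathbf y'_u=+1$. The transposition $\tau$ of $u$ and $v$ is a graph automorphism, so an equivariant classifier satisfies $\hat y_v(\mathbf x)=\hat y_u(\tau\mathbf x)$. The vectors $\mathbf x$ and $\tau\mathbf x$ are Gaussian with identity covariance, and their means are at distance $2\sqrt2\beta$. Their total variation distance is therefore $2\Phi(\sqrt2\beta)-1$, and
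$$\Pr(\hat y_u=+1)+\Pr(\hat y_v=-1)\le2\Phi(\sqrt2\beta).$$
Averaging over the pairs proves the claim. ∎
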